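\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Finite Lossless Memories Under Measurement-Based Feedback: A Converse to the Markovian Embedding, with Exceptions for a Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}
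\maketitle

\begin{abstract}
In the projection operator form of the stochastic master equation, the conditional state of a monitored non-Markovian system is driven by a linear memory subsystem inherited from an auxiliary quantum system. This paper asks whether any other linear system could play that role. We consider memories that are finite dimensional, time invariant and initially uncorrelated with the monitored system, and call one physical if the conditional state stays positive under every homodyne or photon counting feedback law. We classify the physical memories that are lossless, meaning that the joint generator has purely imaginary spectrum. Once unreachable and unobservable states are removed, each is a direct sum of matrix algebras coupled to the system by a Hamiltonian. If the system has at least three levels, the initial condition must also be a density operator. The memory is then an auxiliary quantum system, although neither a Hilbert space nor complete positivity was assumed. For a qubit the same holds for memories of dimension below 64 but fails in dimension 64, and we determine all exceptions. Without losslessness, physicality is shown to be undecidable. We also show that a hard cut-off of the hierarchical equations of motion at any positive depth is unphysical if the coupling operator is not scalar and the bath correlation function is not real.
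\end{abstract}

\section{Introduction}

A common way to describe a non-Markovian quantum system, called the \emph{principal}, is to couple it to an \emph{auxiliary} quantum system so that the pair is Markovian. Nurdin \cite{Nurd25,Nurd26} has applied the projection operator method to such an embedding when the principal is continuously measured. The second of these papers allows feedback of the measurement record, using the controlled filters of \cite{BvH08}. The resulting stochastic equations form a loop in which the projected state drives a linear \emph{memory subsystem}, whose output returns to the drift of the projected state. Two of the problems raised in \cite{Nurd26} are to replace the memory subsystem by a smaller one, and to find conditions under which equations of this form produce valid density operators.

The loop still makes sense if the memory subsystem is an arbitrary finite-dimensional linear system, because measurement and feedback enter only through operators of the principal. This suggests a converse to the embedding. \emph{If the conditional state stays positive under every feedback law, must the memory come from an auxiliary quantum system?}

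Existing realizability results do not decide this. The sufficient conditions for memory kernels in \cite{CK16} and for hierarchies in \cite{WRTM17} concern the unmonitored dynamics. Dilation theorems for multi-time processes assume complete positivity, and the environment they construct grows with the number of time steps \cite{MM21}. For finite memories the evidence is negative: in the realization problem of Monras and Winter \cite{MW16}, Fanizza, Lumbreras and Winter \cite{FLW24} found processes with a finite-dimensional linear model but no finite-dimensional quantum one.

We answer the question for time-invariant, initially uncorrelated memories that are \emph{lossless}, in the sense that the joint generator has purely imaginary spectrum when the probe is off. This class contains every closed finite-dimensional auxiliary. Theorem \ref{thm:main} shows that positivity forces a minimal lossless memory to be a direct sum of matrix algebras with a Hamiltonian coupling. If the principal has at least three levels, it also forces the initial condition to be a density operator, so the answer is yes. For a qubit the answer is no, and Theorem \ref{thm:qubit} gives all exceptions. They require six or more anticommuting auxiliary observables. A smallest one is a chain of three spins whose initial ``state'' has the eigenvalue $-1/6$. No feedback law on the qubit makes it produce a negative probability, yet no quantum environment of any dimension reproduces it.

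The closest results known to us come from quantum foundations and quantum control. De la Torre, Masanes, Short and M\"uller \cite{TMSM12} proved that a locally tomographic theory of identical qubits with a continuous reversible interaction is quantum theory. Barnum and Wilce \cite{BW14} obtained complex quantum theory from the presence of a qubit, assuming that the state cones are homogeneous and self-dual. Galley, Giacomini and Selby \cite{GGS23} excluded reversible back-reaction of a quantum system on a classical one. Each of these works restricts the state space of the partner system in advance, whereas here it is an arbitrary finite-dimensional vector space. Kato, Owari and Maruyama \cite{KOM20} classified the dynamical Lie algebras of a given Hamiltonian system controlled through a subsystem. They found that Jordan algebras govern a qubit and associative algebras govern larger subsystems. That distinction reappears below, and we use their list of Jordan algebras in the qubit case.

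Section \ref{sec:model} defines the models. Section \ref{sec:cone} expresses positivity under feedback through an invariant cone, and Section \ref{sec:couplings} finds the couplings that can act reversibly on this cone. Section \ref{sec:main} contains the two classification theorems, followed by three results on damped memories and a discussion. Section \ref{sec:conclusion} concludes.\\

\noindent\textbf{Notation.} $M_d$ denotes the complex $d\times d$ matrices, $\mathsf H_d$ the Hermitian ones, $\mathfrak{sl}_d$ the traceless ones, and $E_{jk}$ the matrix units. We fix a basis $\{S_\alpha\}$ of the traceless Hermitian matrices. For $K\in M_d$ we write $\Ad K\,(X)=KXK^\dag$ and $\Gamma(K)X=KX+XK^\dag$. The complexification of a real vector space $W$ is $W_\C$, and linear maps are extended to it without change of notation. The conjugate of $a\in\End(W_\C)$ is defined by $\bar a x=\overline{a\bar x}$. The bracket of two subspaces is the span of the commutators of their elements.

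\section{Finite-dimensional memory models}
\label{sec:model}

Throughout, the principal has $d\geq2$ levels.

\begin{definition}
A \emph{memory model of order $N$} consists of a real vector space $W$ of dimension $N$, a vector $w\in W$, a functional $u\in W^*$ with $u(w)=1$, and a linear map $\cL$ on $V=\mathsf H_d\otimes W$ such that $\tau\cL=0$, where $\tau=\Tr\otimes\, u$. The model is \emph{lossless} if every eigenvalue of $\cL$ has real part zero.
\end{definition}

Superoperators of the principal act on the first factor of $V$, and $\cR=\id\otimes u$ takes the place of the partial trace. A time-invariant Markovian embedding with a product initial state is a memory model: $W$ consists of the Hermitian operators of the auxiliary, $u$ is the trace, $w$ is the initial auxiliary state, and $\cL$ is the Lindblad generator without the probe and control terms.

A \emph{feedback law} is a pair of bounded $M_d$-valued processes $H_{\rm s}(t)=H_{\rm s}(t)^\dag$ and $L_0(t)$ that are predictable with respect to the measurement record $Y$. Set
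\[
F(t)=-iH_{\rm s}(t)-\tfrac12L_0(t)^\dag L_0(t),\qquad \cL(t)=\cL+\Gamma(F(t))+\Ad L_0(t).
\]
The unnormalized filters for homodyne detection and photon counting are, respectively,
\begin{align}
dX_t&=\cL(t)X_t\,dt+\Gamma(L_0(t))X_t\,dY_t, \label{eq:diff}\\
dX_t&=\cL(t)X_{t-}\,dt+(\Ad L_0(t)-\id)X_{t-}\,(dY_t-dt). \label{eq:jump}
\end{align}
Under the reference measure, $Y$ is a standard Wiener process in \eqref{eq:diff} and a unit rate Poisson process in \eqref{eq:jump}. The initial condition is $X_0=\rho\otimes w$ for a density operator $\rho$.

\begin{definition}
A memory model is \emph{physical} if the solutions of \eqref{eq:diff} and \eqref{eq:jump} satisfy $\cR X_t\geq0$ almost surely, for every $t\geq 0$, every $\rho$ and every feedback law.
\end{definition}

To connect this with \cite{Nurd26}, consider \eqref{eq:diff} for a physical model. Put $\varrho_t=X_t/\tau(X_t)$, $m_t=\tau(\Gamma(L_0(t))\varrho_t)$ and $dI_t=dY_t-m_tdt$. Since $m_t$ is bounded, $\tau(X_t)$ is a strictly positive martingale. It is the density of the true law of the record, which therefore has the same null sets as the reference law on bounded time intervals. The projection $\mathcal P(X\otimes x)=X\otimes u(x)w$ commutes with all superoperators of the principal. Using the superscripts $p$ and $q$ for components along $\mathcal P$ and $\id-\mathcal P$, It\^o's formula gives
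\begin{align*}
d\varrho^p_t&=(\cL(t)^{pp}\varrho^p_t+z_t)\,dt+(\Gamma(L_0(t))-m_t)\varrho^p_t\,dI_t, & z_t&=\cL^{pq}\varrho^q_t,\\
d\varrho^q_t&=(\cL(t)^{qq}\varrho^q_t+\cL^{qp}\varrho^p_t)\,dt+(\Gamma(L_0(t))-m_t)\varrho^q_t\,dI_t, & \varrho^q_0&=0.
\end{align*}
This is the loop of \cite{Nurd26}. The second line is the memory subsystem, and solving it yields the two-time stochastic kernel.

A \emph{word} is a finite product of maps $e^{t\cL}$ with $t\geq0$ and maps $\Ad K$ with $K\in M_d$. For a word $\Psi$ whose factors $K$ are Kraus operators of successive measurements, $\tau(\Psi(\rho\otimes w))$ is the probability that the model assigns to that sequence of outcomes.

\begin{definition}
A memory model is \emph{quantum} if all the numbers $\tau(\Psi(\rho\otimes w))$ are reproduced by some quantum environment, of any dimension, that starts in a fixed density operator and evolves jointly with the principal under a completely positive trace preserving semigroup.
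\end{definition}

\begin{definition}
A \emph{Hamiltonian model} is specified by an algebra $\cA=\bigoplus_jM_{n_j}$ and Hermitian elements $H_{\rm sa}\in M_d\otimes\cA$ and $\sigma\in\cA$ with $\Tr\sigma=1$. Its space $W$ is the Hermitian part of $\cA$, and $u=\Tr$, $w=\sigma$, $\cL=-i[H_{\rm sa},\cdot\,]$.
\end{definition}

We do not require $\sigma\geq0$. When $\sigma\geq 0$, the model is a Markovian embedding with a closed auxiliary on $\bigoplus_j\C^{n_j}$, so it is physical and quantum.

The maps $\Ad K$ span the full matrix algebra $\End(\mathsf H_d)$. Hence the span of the words is $\End(\mathsf H_d)\otimes\cB$, where $\cB\subseteq\End(W)$ is the unital algebra generated by the coefficients of $\cL$ in a basis of $\End(\mathsf H_d)$. A model is \emph{minimal} if $\cB w=W$ and $u\cB=W^*$. As in the Kalman decomposition, the \emph{minimal reduction} of a model is obtained by restricting to $\cB w$ and dividing by $\{x\in\cB w:u\cB x=0\}$. This leaves $\cR X_t$ unchanged for every feedback law and creates no new eigenvalues of $\cL$.

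\section{Positivity under feedback and the invariant cone}
\label{sec:cone}

Define
\[
\cC=\{X\in V:\tau(\Psi X)\geq0\text{ for every word }\Psi\}.
\]
This closed convex cone is invariant under all words. Since $\tau(\Ad K\,X)=\Tr(K^\dag K\,\cR X)$, we have $\cR X\geq0$ for $X\in\cC$. The next lemma is a support argument of the Stroock--Varadhan type.

\begin{lemma}
\label{lem:words}
A memory model is physical if and only if $I\otimes w\in\cC$. If it is not physical, then for every $\epsilon>0$ positivity fails in each of \eqref{eq:diff} and \eqref{eq:jump} for some deterministic piecewise constant law with $H_{\rm s}=0$ and $\|L_0(t)\|\leq\epsilon$.
\end{lemma}

\begin{proof}
Let $I\otimes w\in\cC$, so that $X_0=\Ad\rho^{1/2}(I\otimes w)\in\cC$. In the diffusive case let $K_t$ solve $dK_t=F(t)K_tdt+L_0(t)K_tdY_t$ with $K_0=I$. This process is continuous and invertible. We have $X_t=\Ad K_t\,\tilde X_t$, where
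\[
\tfrac{d}{dt}\tilde X_t=\Ad K_t^{-1}\,\cL\,\Ad K_t\,\tilde X_t .
\]
The propagator of this ordinary differential equation is a limit of products of the words $\Ad K_s^{-1}e^{\eta\cL}\Ad K_s$, so $X_t\in\cC$. In the jump case the same argument applies between counts, with $\dot K_t=(F(t)+\frac12I)K_t$, and a count applies $\Ad L_0(t)$. Thus the model is physical.

Now suppose that $\tau(\Psi(I\otimes w))<0$ for a word $\Psi$. By continuity its factors $K$ may be taken invertible. It suffices to show that each factor of $\Psi$ is, up to a fixed positive scalar, arbitrarily close to a propagator with positive probability. Concatenating the corresponding laws and using independence of increments then gives $\tau(X_t)<0$ with positive probability for $\rho=I/d$.

The factor $e^{t\cL}$ is obtained with $L_0=0$, on the event of no count in the jump case. In the jump case, take $L_0=cK$ with $c>0$ small on an interval of length $\eta$. On the event of exactly one count, the propagator tends to $c^2\Ad K$ as $\eta\to0$. In the diffusive case, write $K=e^{sL}$ with $s>0$ and $\|L\|\leq\epsilon$, and take $L_0=L$ on $[0,\eta]$. Then $X_t=e^{Y_t\Gamma(L)}Z_t$, where
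\[
\dot Z_t=e^{-Y_t\Gamma(L)}\big(\cL(0)-\tfrac12\Gamma(L)^2\big)e^{Y_t\Gamma(L)}Z_t .
\]
The event $\{|Y_\eta-s|<\eta,\ \sup_{t\leq\eta}|Y_t|\leq s+1\}$ has positive probability. On it, the propagator tends uniformly to $e^{s\Gamma(L)}=\Ad K$ as $\eta\to0$.
\end{proof}

Thus arbitrarily weak monitoring of either type already tests physicality. Next let
\begin{gather*}
\mathfrak w=\{A\in\End(V):e^{tA}\cC\subseteq\cC\text{ for all }t\geq0\},\qquad \mathfrak g=\mathfrak w\cap(-\mathfrak w),\\
\mathfrak k=\{A\in\mathfrak g:\tau A=0\},\qquad \cC_1=\{x\in W:E_{11}\otimes x\in\cC\}.
\end{gather*}
By the Trotter formula $\mathfrak w$ is a closed convex cone, and it contains $\cL$. The set $\mathfrak g$ is the Lie algebra of the closed group of linear automorphisms of $\cC$. Both are invariant under conjugation by $\Ad K$ for invertible $K$.

\begin{lemma}
\label{lem:cone}
Let the model be minimal and physical.
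\begin{enumerate}
\item[(i)] $\cC$ spans $V$ and $\tau>0$ on $\cC\setminus\{0\}$. Likewise, $\cC_1$ contains $w$ and spans $W$, and $u>0$ on $\cC_1\setminus\{0\}$.
\item[(ii)] If $A\in\mathfrak g$ and $A^2=0$, then $A=0$.
\item[(iii)] $\mathfrak k$ is the Lie algebra of a compact group, and $e^{t\cL}$ is bounded for $t\geq0$. If the model is lossless, then $\cL\in\mathfrak k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vectors $\Psi(I\otimes w)$ lie in $\cC$ and span $V$ by minimality. If $X\in\cC$ and $\tau(X)=0$, then $\cR X=0$, so $\tau$ also vanishes on $\Ad K\,X$ and $e^{t\cL}X$. By induction $\tau(\Psi X)=0$ for every word, and minimality gives $X=0$. The claims about $\cC_1$ follow from $\Ad E_{11}(\cC)=E_{11}\otimes\cC_1$.

(ii) For $X\in\cC$ we have $X+tAX\in\cC$ for all real $t$, so $\pm AX\in\cC$. By (i), $AX=0$, and hence $A=0$.

(iii) By (i), $\{X\in\cC:\tau(X)=1\}$ is compact and spans $V$. The linear maps that preserve $\cC$ and $\tau$ therefore form a compact set, which gives the first two claims. In the lossless case boundedness makes $\cL$ diagonalizable, so $e^{t_n\cL}\to\id$ for some sequence $t_n\to\infty$. Then $e^{-t\cL}=\lim_ne^{(t_n-t)\cL}$ preserves $\cC$.
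\end{proof}

\section{Couplings that act reversibly on the cone}
\label{sec:couplings}

For $T=\sum_jK_j\otimes a_j\in M_d\otimes\End(W_\C)$, extend the earlier notation by
\begin{align*}
\Gamma(T)(X\otimes x)&=\sum_j\big(K_jX\otimes a_jx+XK_j^\dag\otimes\bar a_jx\big),\\
\Ad T\,(X\otimes x)&=\sum_{j,k}K_jXK_k^\dag\otimes a_j\bar a_kx .
\end{align*}
If an algebra $\cA\subseteq\End(W_\C)$ commutes with its conjugate, then on $M_d\otimes\cA$ the map $\Gamma$ preserves commutators, $\Ad$ preserves products, and $e^{\Gamma(T)}=\Ad e^T$.

With $S_0=I$, the maps $X\mapsto S_\mu XS_\nu$ form a basis of $\End(M_d)$. Hence each $A\in\End(V)$ has a unique expansion
\begin{equation}
A=\id\otimes\delta+\Gamma\Big(-i\sum_\alpha S_\alpha\otimes a_\alpha\Big)+\sum_{\alpha,\beta}(S_\alpha\,\cdot\,S_\beta)\otimes b_{\alpha\beta}, \label{eq:expand}
\end{equation}
where $\delta=\bar\delta$ and $b_{\beta\alpha}=\bar b_{\alpha\beta}$. We call $A$ \emph{one-sided} if all $b_{\alpha\beta}$ vanish. For example, the generator of a Markovian embedding is one-sided when its jump operators act only on the auxiliary. For one-sided $A$,
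\begin{equation}
\tau A=0\quad\Longleftrightarrow\quad u\delta=0\ \text{ and }\ ua_\alpha=u\bar a_\alpha\text{ for all }\alpha. \label{eq:trace}
\end{equation}
Define
\begin{align*}
\cM&=\{a\in\End(W_\C):\Gamma(K\otimes a)\in\mathfrak g\text{ for all }K\in\mathfrak{sl}_d\},\\
\cM_0&=\{a\in\cM:ua=u\bar a\}.
\end{align*}
Then $\cM$ is a complex subspace and $\cM_0$ is a real subspace, and both contain $I$. The following lemma is the central step. Conditioning on unlikely measurement outcomes amplifies a single component of a generator, and Lemma \ref{lem:cone}(ii) then forces the last sum in \eqref{eq:expand} to vanish.

\begin{lemma}
\label{lem:key}
Let the model be minimal and physical.
\begin{enumerate}
\item[(i)] Every $A\in\mathfrak g$ is one-sided.
\item[(ii)] If $A\in\mathfrak w$ is one-sided, then its coefficients $a_\alpha$ lie in $\cM$.
\item[(iii)] If $a,b\in\cM$, then $[a,\bar b]=0$ and $a^2\in\cM$. If $d\geq3$, then also $ab\in\cM$.
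\item[(iv)] If $a\in\cM$, then $a\bar a\,\cC_1\subseteq\cC_1$. In particular $u(a\bar aw)\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For orthonormal $\phi,\psi\in\C^d$, put
\[
E=|\phi\rangle\langle\psi|,\qquad s_\alpha=\langle\phi|S_\alpha|\psi\rangle,\qquad D_r=\exp\big(r|\phi\rangle\langle\phi|-r|\psi\rangle\langle\psi|\big).
\]
Then $e^{-2r}D_rS_\alpha D_r^{-1}\to s_\alpha E$ as $r\to\infty$. Write $A_r=\Ad D_r\,A\,\Ad D_r^{-1}$.

(i) The limit
\[
\lim_{r\to\infty}e^{-4r}A_r=\Ad E\otimes\sum_{\alpha,\beta}s_\alpha\bar s_\beta b_{\alpha\beta}
\]
lies in $\mathfrak g$. Its square is zero because $E^2=0$, so it vanishes by Lemma \ref{lem:cone}(ii). Every matrix $gE_{12}g^{-1}$ with $g\in GL_d(\C)$ is a multiple of $|\psi\rangle\langle\phi|$ for some orthonormal pair. Therefore
\[
\sum_{\alpha,\beta}\Tr(S_\alpha gE_{12}g^{-1})\,\overline{\Tr(S_\beta g'E_{12}g'^{-1})}\;b_{\alpha\beta}
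\]
vanishes when $g=g'$. It is holomorphic in $g$ and antiholomorphic in $g'$, so it vanishes for all $g,g'$. The conjugates of $E_{12}$ span $\mathfrak{sl}_d$, and hence every $b_{\alpha\beta}$ is zero.

(ii) Here $e^{-2r}A_r\to\Gamma(E\otimes a)$ with $a=-i\sum_\alpha s_\alpha a_\alpha$. Thus $\Gamma(gEg^{-1}\otimes a)\in\mathfrak w$ for all invertible $g$. The conjugacy class of $E$ is closed under multiplication by nonzero complex scalars and spans $\mathfrak{sl}_d$, so every traceless $K$ is a sum of its elements. It follows that $\Gamma(\pm K\otimes a)\in\mathfrak w$, that is, $a\in\cM$. As $\phi,\psi$ vary, the vectors $(s_\alpha)$ span $\C^{d^2-1}$, so each $a_\alpha$ lies in $\cM$.

(iii) The commutator
\[
[\Gamma(E\otimes a),\Gamma(E\otimes b)]=\Ad E\otimes\big([a,\bar b]+[\bar a,b]\big)
\]
lies in $\mathfrak g$ and has square zero, so it vanishes. Replacing $a$ by $ia$ and comparing gives $[a,\bar b]=0$. Consequently $\Gamma$ preserves commutators on $M_d\otimes\cM$. Now apply (ii) to the images under $\Gamma$ of
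\[
[E_{12}\otimes a,E_{21}\otimes a]=(E_{11}-E_{22})\otimes a^2,\qquad [E_{12}\otimes a,E_{23}\otimes b]=E_{13}\otimes ab ,
\]
the second of which requires $d\geq 3$.

(iv) The map $\Ad E_{11}\,e^{\Gamma(E_{12}\otimes a)}\Ad E_{21}$ preserves $\cC$ and sends $E_{11}\otimes x$ to $E_{11}\otimes a\bar ax$.
\end{proof}

\begin{lemma}
\label{lem:star}
If the model is minimal and physical, then $W_\C$ has an inner product in which every element of $\cM_0$ is self-adjoint.
\end{lemma}

\begin{proof}
Let $\cA$ be the complex algebra generated by $\cM_0$. It commutes with $\bar\cA$ by Lemma \ref{lem:key}(iii). Let $\mathfrak f\subseteq M_d\otimes\cA$ be the real Lie algebra generated by the elements $K\otimes a$ with $K\in\mathfrak{su}(d)$ and $a\in\cM_0$. Since $[K,K']\otimes a=[K\otimes I,K'\otimes a]$, we have $\mathfrak f=[\mathfrak f,\mathfrak f]$. By \eqref{eq:trace}, $\Gamma$ is a homomorphism from $\mathfrak f$ into $\mathfrak k$. Its image is a perfect subalgebra of a compact Lie algebra, and so is compact semisimple.

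If $T\in\mathfrak f$ and $\Gamma(T)=0$, then uniqueness in \eqref{eq:expand} gives $T=I\otimes c$ with $c=-\bar c\in\bar\cA$. The kernel is therefore central. The Levi decomposition and $\mathfrak f=[\mathfrak f,\mathfrak f]$ now show that the kernel is zero, so $\mathfrak f$ is compact semisimple.

By Weyl's theorem, the simply connected group with Lie algebra $\mathfrak f$ is compact. Hence $\C^d\otimes W_\C$ has an inner product in which $\mathfrak f$ is skew-adjoint. As $\mathfrak{su}(d)\otimes I\subseteq\mathfrak f$, Schur's lemma makes it the product of the standard inner product on $\C^d$ with one on $W_\C$. Skew-adjointness of $K\otimes a$ then says that $a$ is self-adjoint.
\end{proof}

From now on $\delta$ and $a_\alpha$ denote the coefficients of $\cL$ in \eqref{eq:expand}, unless they are defined otherwise.

\begin{lemma}
\label{lem:lossless}
If the model is minimal, physical and lossless, then $\cL$ is one-sided, $u\delta=0$, $a_\alpha\in\cM_0$ for all $\alpha$, and $[\delta,\cdot\,]$ preserves both $\cM$ and $\cM_0$.
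\end{lemma}

\begin{proof}
By Lemma \ref{lem:cone}(iii), $\cL\in\mathfrak k$. Lemma \ref{lem:key}(i),(ii) and \eqref{eq:trace} give the first three claims. Subtracting the coupling term from $\cL$ shows that $\id\otimes\delta\in\mathfrak g$. Since $[\id\otimes\delta,\Gamma(K\otimes a)]=\Gamma(K\otimes[\delta,a])$, the space $\cM$ is preserved. For $a\in\cM_0$ we also have $u[\delta,a]=-ua\delta=-u\bar a\delta=u[\delta,\bar a]$.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{Lossless memories: The general case}

\begin{theorem}
\label{thm:main}
Every minimal, physical and lossless memory model is isomorphic to a Hamiltonian model. In particular, its order is $\sum_jn_j^2$. If $d\geq3$, then $\sigma\geq0$. Thus, for $d\geq3$, a lossless memory model is physical if and only if its minimal reduction is a Hamiltonian model whose initial condition is a density operator.
\end{theorem}

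\begin{proof}
By Lemma \ref{lem:star}, the complex algebra $\cA$ generated by $\cM_0$ is a finite-dimensional unital $C^*$-algebra. Identify it with $\bigoplus_jM_{n_j}$, with adjoint $\dag$ and trace $\Tr$. By Lemma \ref{lem:lossless}, $[\delta,\cdot\,]$ is a derivation of $\cA$ that preserves adjoints. Such derivations are inner, so
\[
[\delta,a]=-i[h,a]\qquad(a\in\cA)
\]
for some $h=h^\dag\in\cA$. For $c_1,\dots,c_k\in\cM_0$, the relations $u\bar c_j=uc_j$ and $[c_j,\bar c_l]=0$ give
\[
u\,\bar c_1\bar c_2\cdots\bar c_k=u\,\bar c_2\cdots\bar c_kc_1=\dots=u\,c_k\cdots c_1 .
\]
Therefore $u\bar b=ub^\dag$ for every $b\in\cA$.

Define a linear map $\theta:W_\C\to\cA$ by $\Tr(a\,\theta(x))=u(ax)$ for all $a\in\cA$. Then $u=\Tr\circ\,\theta$, and for $b\in\cA$,
\begin{equation}
\theta(bx)=b\,\theta(x),\quad \theta(\bar bx)=\theta(x)b^\dag,\quad \theta(\bar x)=\theta(x)^\dag,\quad \theta(\delta x)=-i[h,\theta(x)]. \label{eq:theta}
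\end{equation}
The first identity is immediate. The other three follow, in order, from
\[
u(a\bar bx)=u(b^\dag ax),\qquad u(a\bar x)=\overline{u(a^\dag x)},\qquad u(a\delta x)=-u([\delta,a]x).
\]

By \eqref{eq:theta}, $\ker\theta$ is invariant under $\delta$, $a_\alpha$ and $\bar a_\alpha$, which generate $\cB_\C$. It also lies in $\ker u$, so it is zero by minimality. The image of $\theta$ is a two-sided ideal. If a central projection $p$ annihilates this ideal, then $\theta(px)=0$ for all $x$, so $p=0$. Hence $\theta$ is bijective, and it maps $W$ onto the Hermitian part of $\cA$. By \eqref{eq:theta}, $\id\otimes\theta$ carries $\cL$ to $-i[H_{\rm sa},\cdot\,]$ with
\begin{equation}
H_{\rm sa}=I\otimes h+\sum_\alpha S_\alpha\otimes a_\alpha . \label{eq:H}
\end{equation}
This is a Hamiltonian model with $\sigma=\theta(w)$.

If $d\geq3$, then $\cA\subseteq\cM$ by Lemma \ref{lem:key}(iii). Lemma \ref{lem:key}(iv) gives $\Tr(a\sigma a^\dag)=u(a\bar aw)\geq0$ for all $a\in\cA$, so $\sigma\geq0$. The last statement follows because minimal reduction preserves losslessness and leaves $\cR X_t$ unchanged.
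\end{proof}

The lemmas also give realizability conditions that can be checked by linear algebra on the coefficients of the model.

\begin{corollary}
\label{cor:test}
Let $d\geq3$ and let the model be minimal and lossless. Let $\cA_0$ be the smallest unital complex algebra that contains the $a_\alpha$ and is preserved by $[\delta,\cdot\,]$. The model is physical if and only if $\cL$ is one-sided, $\cA_0$ commutes with $\bar\cA_0$, and the form $(a,b)\mapsto u(a\bar bw)$ on $\cA_0$ is positive semidefinite.
\end{corollary}

\begin{proof}
For a physical model, Lemmas \ref{lem:key} and \ref{lem:lossless} give $\cA_0\subseteq\cM$ and all three conditions. Conversely, assume the conditions. In the interaction picture, $e^{t\cL}=(\id\otimes e^{t\delta})\Ad T_t$, where $T_0=I$ and
\[
\dot T_t=-i\Big(\sum_\alpha S_\alpha\otimes e^{-t\delta}a_\alpha e^{t\delta}\Big)T_t .
\]
Every word therefore has the form $\Psi=(\id\otimes e^{t\delta})\Ad T$, where $T$ is a $d\times d$ matrix with entries $T_{jk}\in\cA_0$. Since $u\delta=0$, we get $\tau(\Psi(I\otimes w))=\sum_{j,k}u(T_{jk}\overline{T_{jk}}\,w)\geq0$, and Lemma \ref{lem:words} applies.
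\end{proof}

\subsection{Lossless memories: The qubit case}

For $d=2$ it remains to determine which initial conditions $\sigma$ are physical. Consider a minimal Hamiltonian model, with $H_{\rm sa}$ written as in \eqref{eq:H}. We identify $a\in\cA$ with left multiplication by $a$ on $W_\C=\cA$, so that $\bar a$ is right multiplication by $a^\dag$.

Let $\cJ$ be the smallest real subspace of $\cA$ that contains $I,a_1,a_2,a_3$ and is closed under $a\mapsto a^2$ and $a\mapsto i[h,a]$. It is a Jordan algebra of Hermitian matrices. It generates $\cA$, because the annihilator under $\Tr$ of the algebra it generates is $\cB$-invariant and lies in $\ker u$. Put
\[
\mathfrak p=\cJ+i[\cJ,\cJ].
\]
The \emph{spin factor} $\mathcal V_k$ is the Jordan algebra spanned by the identity and $k$ anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_k$.

\begin{theorem}
\label{thm:qubit}
Consider a minimal Hamiltonian model with $d=2$.
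\begin{enumerate}
\item[(i)] It is physical if and only if
\begin{equation}
\Tr(\sigma e^x)\geq0\quad\text{for all }x\in\mathfrak p. \label{eq:gibbs}
\end{equation}
\item[(ii)] It is quantum if and only if $\sigma\geq0$.
\item[(iii)] For the given $\cA$ and $H_{\rm sa}$, condition \eqref{eq:gibbs} has a Hermitian solution $\sigma\not\geq0$ if and only if $\cJ$ has a simple summand isomorphic to $\mathcal V_k$ with $k\geq6$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that the model is physical. Lemmas \ref{lem:key}(iii) and \ref{lem:lossless} give $\cJ_\C\subseteq\cM$. For $a\in\cJ_\C$ we have $e^a\in\cJ_\C$, so Lemma \ref{lem:key}(iv) gives $\Tr(g\sigma g^\dag)\geq0$ for every product $g$ of such exponentials. By the Trotter sum and commutator formulas, $e^{x/2}$ is a limit of such products for each $x\in\mathfrak p$. This proves \eqref{eq:gibbs}.

Now assume \eqref{eq:gibbs}. Write $\{a,b\}=ab+ba$. We have $[[a,b],c]=\{a,\{b,c\}\}-\{b,\{a,c\}\}$, and $\{K,K'\}$ is scalar for $K,K'\in\mathfrak{sl}_2$. It follows that
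\[
\mathfrak l=\cJ_\C+[\cJ_\C,\cJ_\C]=\mathfrak p+i\mathfrak p,\qquad \mathfrak t=\mathfrak{sl}_2\otimes\cJ_\C+I\otimes[\cJ_\C,\cJ_\C]
\]
are complex Lie algebras (compare \cite{KOM20}). Let $G_{\mathfrak l}$ and $G_{\mathfrak t}$ be the corresponding connected matrix groups.

Mostow's theorem \cite{Mos55} states that if a real space $\mathfrak p$ of Hermitian matrices satisfies $[x,[x,y]]\in\mathfrak p$ for all $x,y\in\mathfrak p$, then $e^xe^ye^x\in\exp\mathfrak p$ for all $x,y\in\mathfrak p$. Here $i[\mathfrak p,\mathfrak p]\subseteq\mathfrak p$, so the theorem applies, and $\exp\mathfrak p$ is also invariant under conjugation by $e^{ix}$. As the elements $e^x$ and $e^{ix}$ generate $G_{\mathfrak l}$, we obtain $g^\dag g\in\exp\mathfrak p$ for $g\in G_{\mathfrak l}$. Thus
\begin{equation}
\Tr(g\sigma g^\dag)\geq0\quad\text{for all }g\text{ in the closure of }G_{\mathfrak l}\text{ in }\cA. \label{eq:closure}
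\end{equation}

The unitary $I\otimes e^{ith}$ normalizes $G_{\mathfrak t}$, and the interaction picture gives $(I\otimes e^{ith})e^{-itH_{\rm sa}}\in G_{\mathfrak t}$. A word $\Psi$ with invertible factors $K$ is therefore $c\Ad((I\otimes e^{-ith})T)$ with $c>0$ and $T\in G_{\mathfrak t}$, and
\[
\tau(\Psi(I\otimes\sigma))=c\sum_{j,k=1}^2\Tr(T_{jk}\sigma T_{jk}^\dag).
\]
Multiplication by elements of $SL_2(\C)$ moves any block to the upper left corner, up to sign. By \eqref{eq:closure}, continuity and Lemma \ref{lem:words}, it suffices to show that $T_{11}$ lies in the closure of $G_{\mathfrak l}$ for every $T\in G_{\mathfrak t}$.

Write $T=T(1)$, where $T(s)=e^{sx_1}\cdots e^{sx_m}$ with $x_j\in\mathfrak t$ and $s\in\C$. Let $f(s)=T(s)_{11}$, an entire function with $f(0)=I$. We have
\[
\mathfrak t=(E_{21}\otimes\cJ_\C)\oplus\mathfrak t_0\oplus(E_{12}\otimes\cJ_\C),
\]
where $\mathfrak t_0$ is block diagonal with blocks in $\mathfrak l$. For small $s$, the inverse function theorem gives $T(s)=e^{y_-(s)}e^{y_0(s)}e^{y_+(s)}$ with holomorphic exponents in these three summands. Hence $f(s)=\exp(y_0(s)_{11})$ and $f'f^{-1}\in\mathfrak l$ near $0$. By analytic continuation, $f'f^{-1}\in\mathfrak l$ wherever $f$ is invertible. That set has discrete complement, so it is path connected and dense. Integrating along paths gives $f(s)\in G_{\mathfrak l}$ on it, and so $f(1)$ lies in the closure of $G_{\mathfrak l}$.

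(ii) Only necessity needs proof. Suppose that a quantum environment reproduces the model, and add an idle qubit to the principal in both descriptions. The value of a word is linear in each factor $\Ad K$, these factors span all superoperators, and every superoperator of two qubits is a sum of tensor products. The enlarged descriptions therefore still agree on all words. Hence the enlarged memory model is physical by Lemma \ref{lem:words}. It is minimal and lossless, with $d=4$. By Lemmas \ref{lem:key}(iii) and \ref{lem:lossless}, its space $\cM$ is an algebra containing $\cJ$, and so contains $\cA$. Lemma \ref{lem:key}(iv) now gives $\sigma\geq0$.

(iii) Let $\mathcal E$ be the closed convex cone generated by $\exp\mathfrak p$. By duality, \eqref{eq:gibbs} forces $\sigma\geq0$ exactly when $\mathcal E$ is the whole positive cone $\cA_+$. Rescaling $e^{sx}$ and letting $s\to\infty$ shows that $\mathcal E$ contains the top spectral projection of each $x\in\mathfrak p$.

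The units of the simple summands of $\cJ$ are central projections of $\cA$ and lie in $\mathfrak p$. Thus $\cA$, $\mathfrak p$ and $\mathcal E$ split as direct sums, and we may assume that $\cJ$ is simple. We use the classification of simple Jordan algebras of Hermitian matrices and their representations \cite{HS84}, listed in \cite[Eqs.~(25)--(30)]{KOM20}. Up to $*$-isomorphism, a simple $\cJ$ generating $\cA$ falls under one of the following cases.
\begin{enumerate}
\item[(a)] $\cJ=\R\subset\C$, or $\cJ$ consists of the real, complex or quaternionic Hermitian $n\times n$ matrices, $n\geq3$, inside $M_n$, $M_n$ or $M_{2n}$, respectively.
\item[(b)] $\cJ=\{a\oplus a^\top:a\in\mathsf H_n\}\subset M_n\oplus M_n$, with $n\geq3$.
\item[(c)] $\cJ=\mathcal V_k$ with $k\geq2$, and $\cA$ is a quotient of the complex Clifford algebra on $k$ generators.
\end{enumerate}
In case (a), $[\cJ,\cJ]$ is $0$, $\mathfrak{so}(n)$, $\mathfrak{su}(n)$ or $\mathfrak{sp}(n)$. In each instance $\mathfrak p$ is the whole Hermitian part of $\cA$, so $\mathcal E=\cA_+$. In case (b), $\mathfrak p=\{x\oplus y:x,y\in\mathsf H_n,\ \Tr x=\Tr y\}$. For a rank one projection $q$, the top spectral projection of $q\oplus I/n$ is $q\oplus0$. The second block is treated in the same way, so again $\mathcal E=\cA_+$.

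In case (c), the elements $i\gamma_j$ and $\gamma_j\gamma_l$, $j<l$, represent $\mathfrak{spin}(k+1)$, and together with $iI$ they span $i\mathfrak p$. We use the following standard facts \cite{Che54}, with $r=\lfloor k/2\rfloor$. Each block of $\cA$ acts on a spin or half-spin module of dimension $2^r$, and different blocks act on inequivalent modules. The weights have the form $(\pm\frac12,\dots,\pm\frac12)$, and none is repeated, within a block or across blocks. The weight lines of a block lie in one orbit of $\mathrm{Spin}(k+1)$. This orbit is the variety of pure spinors, a closed subvariety of complex dimension $r(r+1)/2$ in the projective space of the block.

Each $x\in\mathfrak p$ is conjugate under $\mathrm{Spin}(k+1)$ to an element that is diagonal in the weight basis. So $e^x$ is a positive combination of projections onto pure spinors. Conversely, all weights have equal length, so each such projection is the top spectral projection of some $x\in\mathfrak p$. Hence $\mathcal E$ is generated by the compact set of projections onto pure spinors. It equals $\cA_+$ exactly when every spinor in each block is pure, that is, when $r(r+1)/2=2^r-1$. This holds exactly when $r\leq2$, or equivalently $k\leq5$.
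\end{proof}

\begin{example}
\label{ex:chain}
Let the principal be spin $0$ of a chain with
\[
H_{\rm sa}=\sum_{j=0}^2(\mathsf X_j\mathsf X_{j+1}+\mathsf Y_j\mathsf Y_{j+1}),
\]
where $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli matrices. On spins $1,2,3$ take
\[
\sigma=\tfrac16\big(I-2|\Omega\rangle\langle\Omega|\big),\qquad \Omega=\tfrac1{\sqrt2}\big(|000\rangle+|111\rangle\big).
\]
Repeated commutators with $h$ show that $\cJ=\mathcal V_6$, with the Jordan--Wigner generators
\[
\mathsf X_1,\quad \mathsf Y_1,\quad \mathsf Z_1\mathsf X_2,\quad \mathsf Z_1\mathsf Y_2,\quad \mathsf Z_1\mathsf Z_2\mathsf X_3,\quad \mathsf Z_1\mathsf Z_2\mathsf Y_3 .
\]
These generate $\cA=M_8$. Thus $\cB_\C$ contains all left and right multiplications, and the model is minimal of order $64$.

Let $\Theta$ be complex conjugation followed by $\mathsf Y_1\mathsf X_2\mathsf Y_3$. This antiunitary reverses the sign of each generator, and hence of every traceless $x\in\mathfrak p$. It also satisfies $\Theta\Omega=-\Omega$. Therefore the spectrum of such an $x$ is symmetric about $0$, and
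\[
\langle\Omega|e^x|\Omega\rangle=\langle\Omega|\cosh x|\Omega\rangle\leq\cosh\|x\|\leq\tfrac12\Tr e^x .
\]
So \eqref{eq:gibbs} holds and the model is physical. It is not quantum, because $\sigma$ has the eigenvalue $-1/6$.
\end{example}

The operator $\sigma$ in this example is a witness of the kind that separates a state from mixtures of fermionic Gaussian states, a problem studied in \cite{MCT13,OGK14}. Theorem \ref{thm:qubit} shows that such a witness can serve as the initial condition of a memory under all feedback laws.

\begin{corollary}
For $d=2$, every physical lossless memory model of order less than $64$ is quantum, and the bound is sharp.
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:main} and \ref{thm:qubit} to the minimal reduction. A summand $\mathcal V_k$ with $k\geq6$ requires a block with $n_j\geq8$. Example \ref{ex:chain} gives sharpness.
\end{proof}

\subsection{Damped memories}

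Losslessness cannot be dropped from Theorem \ref{thm:main}. Already at order one, a trace preserving semigroup that is positive but not completely positive gives a physical model that is not quantum. For one-sided generators, however, the conclusions about the coupling survive any amount of damping.

\begin{proposition}
\label{prop:damped}
Let the model be minimal and physical, with $\cL$ one-sided. Then $[a_\alpha,\bar a_\beta]=0$ for all $\alpha,\beta$, and the $a_\alpha$ are self-adjoint in a common inner product. The model remains physical when its coupling term is multiplied by any real number.
\end{proposition}

\begin{proof}
Lemma \ref{lem:key}(ii) and \eqref{eq:trace} give $a_\alpha\in\cM_0$, so Lemmas \ref{lem:key}(iii) and \ref{lem:star} apply. The coupling term lies in $\mathfrak k$, and adding a multiple of it to $\cL$ gives an element of $\mathfrak w$. All words of the new model then preserve $\cC$, and Lemma \ref{lem:words} applies.
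\end{proof}

In particular, an unphysical one-sided model cannot be repaired by making the coupling small but nonzero.

A widely used family of damped memory models comes from the hierarchical equations of motion \cite{Tan20}. Let $S\in\mathsf H_d$ be non-scalar. Write the bath correlation function as $c(t)=\sum_kc_ke^{-\nu_kt}$, a finite sum whose distinct exponents form a set closed under conjugation, $\bar\nu_k=\nu_{k^*}$. The hierarchy cut off at depth $D\geq1$ is
\begin{align}
\dot\rho_n&=\Big(\mathcal F-\sum_kn_k\nu_k\Big)\rho_n-i\sum_k[S,\rho_{n+e_k}]\notag\\
&\quad-i\sum_kn_k\big(c_kS\rho_{n-e_k}-\bar c_{k^*}\rho_{n-e_k}S\big),\qquad |n|\leq D. \label{eq:heom}
\end{align}
Here $n$ is a multi-index, $e_k$ is a unit multi-index, $\rho_n=0$ for $|n|>D$, and $\mathcal F$ is any Lindblad generator of the principal. This is a memory model. Its space $W_\C$ consists of the families $(x_n)_{|n|\leq D}$ with conjugation $\bar x_n=\overline{x_{n^*}}$, where $n^*_k=n_{k^*}$. Also $u(x)=x_0$, and $w$ is the indicator of $n=0$.

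\begin{proposition}
\label{prop:heom}
If $\operatorname{Im}c$ is not identically zero, then \eqref{eq:heom} is not physical, for any $D\geq1$ and any $\mathcal F$.
\end{proposition}

\begin{proof}
The generator is $\mathcal F\otimes I+\id\otimes\delta+\Gamma(-iS\otimes a)$, where now
\[
(\delta x)_n=-\sum_kn_k\nu_kx_n,\qquad (ax)_n=\sum_k(x_{n+e_k}+n_kc_kx_{n-e_k}).
\]
The real operator $y=-i(a-\bar a)$ raises $|n|$, so it is nilpotent and $uy=0$. Direct calculation gives
\begin{equation}
u(ae^{t\delta}yw)=2\operatorname{Im}c(t). \label{eq:im}
\end{equation}
These operators belong to $\cB_\C$ because $S$ is not scalar. They therefore descend to the minimal reduction, where the same statements hold. Suppose that this reduction is physical.

For vectors with $\langle\phi|\psi\rangle=1$, the maps
\[
\Lambda_tx=\langle\phi|\,e^{t\cL}(|\psi\rangle\langle\psi|\otimes x)\,|\phi\rangle
\]
preserve $\cC_1$, and $\Lambda_0=I$. Hence $e^{t\dot\Lambda_0}=\lim_m(\Lambda_{t/m})^m$ preserves $\cC_1$ for $t\geq0$. Choose $\psi$ not to be an eigenvector of $S$. The weak value $\lambda=\langle\phi|S|\psi\rangle$ can then be any positive number, and $\dot\Lambda_0=\delta+\lambda y+\kappa I$ for some real $\kappa$. Discard the positive scalar factor, replace $t$ by $t/\lambda$ and let $\lambda\to\infty$. This shows that $e^{ty}$ preserves $\cC_1$ for $t\geq0$. It also preserves $u$, so it is bounded by Lemma \ref{lem:cone}(i). Since $y$ is nilpotent, $y=0$, which contradicts \eqref{eq:im}.
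\end{proof}

Instabilities of truncated hierarchies have been found in particular parameter regimes \cite{DTR19,KS24}. Proposition \ref{prop:heom} concerns positivity under monitoring of the principal, and holds at every nonzero coupling strength. It does not estimate the probability of a violation, which may be very small. Nor does it cover closures that modify the deepest tier.

Finally, there is no algorithmic counterpart of Corollary \ref{cor:test} for general damped memories. This follows from a classical theorem \cite[\S II.12]{SS78}: given rational matrices $A_1,A_2$ and rational vectors $x,y$, it is undecidable whether $y^\top A_\omega x\geq0$ for all finite products $A_\omega$ of $A_1$ and $A_2$, including the empty product.

\begin{proposition}
\label{prop:undecidable}
For each fixed $d\geq2$, it is undecidable whether a one-sided memory model with rational coefficients is physical.
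\end{proposition}

\begin{proof}
Rescale the $n\times n$ matrices $A_j$ so that $\|A_1\|+\|A_2\|<1$, and put $v^\top=y^\top(I-A_1-A_2)^{-1}=\sum_\omega y^\top A_\omega$. If $v^\top x\leq0$, the question is whether all $y^\top A_\omega x$ vanish, which linear algebra decides. We may therefore assume $v^\top x=1$. On $W=(\R^n)^3\oplus\R$, with coordinates $\xi_j$ for $j\in\mathbb Z_3$ and $\xi_*$, set $w=(x,0,0,0)$ and
\[
(\delta\xi)_j=-\xi_j+A_1\xi_{j-1}+A_2\xi_{j-2},\quad (\delta\xi)_*=\sum_jy^\top\xi_j,\quad u(\xi)=\xi_*+\sum_jv^\top\xi_j .
\]
Then $u\delta=0$. Let $p_0,p_1,p_2,p_*$ be the coordinate projections, let $a=p_1+2p_2+3p_*$, and take $\cL=\id\otimes\delta+\Gamma(-i(E_{11}-E_{22})\otimes a)$.

Suppose that all $y^\top A_\omega x$ are nonnegative. Expand a word in a Dyson series in the off-diagonal blocks of $\delta$. Each term of $\cR\Psi(I\otimes w)$ is a positive semidefinite matrix multiplied by some $y^\top A_\omega x$ or $v^\top A_\omega x$. These numbers are nonnegative, so the model is physical.

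Conversely, suppose that the model is physical, and pass to its minimal reduction. By Lemma \ref{lem:key}, $a\in\cM$. Hence $\id\otimes\delta\in\mathfrak w$, and the projections $p_j$, being polynomials in $a$, lie in $\cM$. Thus $e^{t\delta}$ and $p_j=p_j\bar p_j$ preserve $\cC_1$. So does $p_k\delta p_j=\lim_{t\downarrow0}t^{-1}p_ke^{t\delta}p_j$ for $k\neq j$. Every $y^\top A_\omega x$ is the value of $u$ on a product of these maps applied to $w$, and is therefore nonnegative.
\end{proof}

\subsection{Discussion}

By Lemma \ref{lem:cone}(iii), the trace of $\cL$ as a linear map on $V$ is at most zero for every minimal physical model. Equality means that the model is lossless, so by Theorem \ref{thm:main} it holds exactly for Hamiltonian models. For $d\geq3$, a minimal physical memory that is not quantum must therefore contract volume in its state space.

This restricts the model reduction proposed in \cite{Nurd26}. Suppose that a closed auxiliary starts in the maximally mixed state, and that its Hermitian operators are projected orthogonally onto a subspace containing the identity, as in a Galerkin or Lanczos truncation. The compressed generator is skew-symmetric and hence lossless. The reduced model can then be physical only if its minimal reduction is again Hamiltonian. If the order is at most three, all $n_j$ equal one, and the memory is a static classical mixture of Hamiltonians of the principal.

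The qubit exceptions arise because a qubit reaches only the Jordan algebra $\cJ$, while a third level gives access to all products of its elements. The proof of Theorem \ref{thm:qubit}(ii) shows that one idle qubit, operated jointly with the principal, exposes every exception. For lossless memories, positivity with this one extra qubit is thus equivalent to quantum realizability.

\section{Conclusion and future work}
\label{sec:conclusion}

We have classified the finite-dimensional, time-invariant, initially uncorrelated and lossless memories that keep the conditional state positive under all measurement-based feedback. For a principal with at least three levels they are, after minimal reduction, the closed auxiliary quantum systems. For a qubit there are further memories, which are characterized by \eqref{eq:gibbs} and first occur at order $64$.

Proposition \ref{prop:undecidable} excludes a general test for damped memories, but leaves room for quantitative results. One question is whether a physical memory whose generator has small trace must be close to a Hamiltonian one. Another is how the probability of the violations in Proposition \ref{prop:heom} depends on the depth of the hierarchy. Time-varying generators and correlated initial conditions, both of which are allowed in \cite{Nurd26}, also remain to be treated.

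\end{document}
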